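# Online likelihood ratio detection of jumps, kinks and smoother changes: Two phase transitions in memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the memory needed to run the generalized likelihood ratio (GLR) detector when a signal in Gaussian noise leaves a linear trend like $(x-\tau)_+^a$. The order $a\ge0$ is arbitrary: $a=0$ is a jump and $a=1$ is a kink. Suppose the detector scans windows of length up to order $N$, and an online algorithm must stop fewer than $d$ steps away from it with probability $1-\eta$. Then
$$\min\Bigl\{N,\ \bigl(N/(d\eta^2)\bigr)^{1/(2a+1)}\Bigr\}^{D},\qquad D=\min\{1,(a-\tfrac12)_+\},$$
bits are necessary and sufficient. Polylogarithmic memory thus suffices for reproducing the alarm time exactly when $a\le1/2$, and a second transition occurs at $a=3/2$. For fixed $d$ and $\eta$, a kink costs $N^{1/6}$ bits, a change in curvature costs $N^{1/5}$, and the most expensive order, $3/2$, costs $N^{1/4}$. The upper bound holds for every signal. The lower bound holds for all randomized algorithms, on data drawn from the model, even if the signal is known.

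Keywords: Sequential detection, generalized likelihood ratio, gradual change, memory complexity, convex minorant.

MSC2020 subject classifications: Primary 62L10, 68W27; secondary 62J05, 60G15.

## 1 Introduction

The CUSUM rule of Page (1954) monitors a stream by updating a single number, but it requires the size of the change to be known. The standard remedy is the GLR detector, which maximizes the likelihood over the size and the location of the change (Lorden, 1971; Siegmund and Venkatraman, 1995; Lai, 1995). A direct implementation stores every observation in its window. For a jump in the mean this can be avoided: the FOCuS algorithm of Romano et al. (2023) computes the same detector from logarithmically many candidate locations.

Hüselitz, Li and Munk (2025) showed that jumps and kinks have different minimax rates. Their detector FLOC attains both rates with constant storage, by using one window for each type of change, tuned to a lower bound on its size. They leave changes in higher derivatives open.

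We ask what it costs to scan all windows, as the GLR detector does, and how that cost depends on the smoothness of the change. We answer this for changes of every real order.

### 1.1 Model and main results

We observe $X_i=f(i/n)+\varepsilon_i$, $1\le i\le n$, with independent standard Gaussian errors. The function $f$ agrees with an unknown line $f_-$ up to a change point $\tau\ge k/n$, where $k=\lceil c_kn\rceil$ and $c_k\in(0,1/4)$ is fixed. As in FLOC, a least squares line $\hat f_-$ is fitted to the first $k$ observations, and one monitors
$$Y_i=X_{k+i}-\hat f_-\bigl((k+i)/n\bigr),\qquad 1\le i\le n-k.$$
Given the historical data, the $Y_i$ are independent $\mathcal N(\mu_i,1)$ variables.

For real $a$, let $\varphi_a(j)$ be the coefficient of $z^{j-1}$ in $(1-z)^{-a-1}$. It vanishes for $j\le0$. For $j\ge1$ we have $\varphi_0(j)=1$ and $\varphi_1(j)=j$, and $\varphi_a(j)\sim j^a/\Gamma(a+1)$ whenever $a>-1$. A *change of order $a\ge0$*, with location $\nu$ and size $\gamma$, is a signal with
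$$(f-f_-)\bigl((k+i)/n\bigr)=\gamma\,\varphi_a(i-\nu).$$
For integer $a$, this is a jump in the $a$-th differences of the signal. Write $\varphi=\varphi_a$ and
$$G(s,t)=\sum_{i=1}^t\varphi(i-s)Y_i,\qquad w(m)^2=\sum_{j=1}^m\varphi(j)^2 .$$
With $\hat f_-$ taken as the baseline, $G(s,t)^2/w(t-s)^2$ is twice the log-likelihood ratio at time $t$ for location $s$, maximized over $\gamma$.

Let $N\le n$ be a power of two. We use the three-bin window of FLOC,
$$\mathcal S_t=\bigl\{s\in\mathbb Z:\ \max(0,N\lfloor t/N\rfloor-2N)\le s<t\bigr\},$$
which imposes no restriction if $N>n/2$. For $b=c_b\sqrt{\log n}$ with fixed $c_b\ge3$, the *GLR alarm time* is
$$U=\min\bigl\{t\le n-k:\ |G(s,t)|\ge b\,w(t-s)\text{ for some }s\in\mathcal S_t\bigr\},\qquad \min\emptyset=\infty .$$
The two FLOC statistics correspond to $a=0$ and $a=1$, with only the oldest point of the window.

A *$B$-bit algorithm*, $B\ge1$, carries a state in $\{0,1\}^B$ from one time to the next. On reading $Y_t$, it stops or updates its state by an arbitrary measurable rule. The clock, a random seed and the historical data are available free of charge. Its stopping time is denoted by $\hat U$, and it *errs* if $|\hat U-U|\ge d$, where $\infty-\infty=0$. Thus $d=1$ asks for the exact alarm time.

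Let $B^*$ be the least $B$ for which some algorithm errs with probability at most $\eta$ under every change of order $a$. Throughout, $d\in\{1,\dots,N\}$ and $n^{-c_0}\le\eta\le1/2$, with $c_0>0$ fixed. Put
$$H=a+\tfrac12,\qquad D=\min\{1,(H-1)_+\},\qquad M(N)=\min\Bigl\{N,\Bigl(\frac{N}{d\eta^2}\Bigr)^{1/(2H)}\Bigr\}.$$

The results are as follows.

i. We construct an algorithm with $M(N)^D$ bits, up to logarithmic factors, that errs with probability at most $\eta$ for every signal (Theorem 2).

ii. We prove a matching lower bound for $d\le N/\log^4n$ (Theorem 4 and Corollary 5). The resulting phase diagram is shown in Table 1.

iii. For a kink, we show that the obstacle is memory alone: $U$ can be computed exactly in logarithmic amortized time (Proposition 3).

**Table 1.** The memory $B^*$ for fixed $d$ and $\eta$, up to logarithmic factors.

| Order | Memory in bits | Example |
|---|---|---|
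| $0\le a\le1/2$ | $1$ | jump |
| $1/2<a<3/2$ | $N^{(2a-1)/(4a+2)}$ | kink: $N^{1/6}$ |
| $a\ge3/2$ | $N^{1/(2a+1)}$ | change in curvature: $N^{1/5}$ |

### 1.2 Related work

**Gradual changes.** Sequential detection of a change in slope is studied by Yakir, Krieger and Pollak (1999) and by Cao, Xie and Gebraeel (2018). Offline estimation of changes of fractional order is treated by Hušková (1999), where the order $1/2$ separates two types of limit law. These papers do not give lower bounds on memory.

**Computational efficiency.** The closest algorithms are FOCuS and its extensions to exponential families (Ward et al., 2024) and multivariate data (Pishchagina et al., 2023). They prune candidates through convex hulls, and they concern abrupt changes between identically distributed segments. Moen (2025) obtains near-optimal delay rates from a geometric grid of candidates, without reproducing the GLR alarm. We take hull pruning from these papers, and the merging of dyadic blocks from Bentley and Saxe (1980) and Pishchagina et al. (2023).

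Berg, Ordentlich and Shayevitz (2023) survey inference with limited memory. For testing a single mean, the memory at stake is logarithmic (Braverman, Garg and Woodruff, 2020). Our lower bound follows the usual plan of one-way communication arguments, in which the past is decoded by running the algorithm on many futures (see Kremer, Nisan and Ron, 1999).

**Convex minorants.** The exponent $D=a-1/2$ of the middle phase is familiar from the Burgers equation. There it is the dimension of the set of regular Lagrangian points for a fractional Brownian initial velocity of index $a-1/2$ (She, Aurell and Frisch, 1992; Sinai, 1992; Molchan, 2017). We do not use these theorems, but Lemma 8 borrows from Molchan's work the idea of summing the slope increments of the minorant.

### 1.3 Organization and notation

Section 2 contains the upper bounds and Section 3 the lower bound. Proofs are in Section 4, followed by a discussion in Section 5.

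All statements are for sufficiently large $n$. The positive constants $c,C$ depend only on $a,c_k,c_b,c_0$, and $L$ denotes a factor of the form $\log^Cn$. All three may change from line to line. Time intervals are intervals of integers. We write $\Delta F(s)=F(s+1)-F(s)$, and $G_p$ for the statistic $G$ with $\varphi_p$ in place of $\varphi_a$.

A *vertex* of a function on a finite subset of $\mathbb Z$ is an end point, or a point that lies strictly below every chord spanning it. We use three elementary facts. The minimum is attained at a vertex. Adding a convex function destroys no vertex. Restricting to a subset that contains all vertices leaves the set of vertices unchanged.

## 2 The GLR detector: Statistical theory and computational complexity

### 2.1 Risk bounds

We first connect $U$ with the model of Hüselitz, Li and Munk (2025). There $(f-f_-)(x)=\alpha+\beta(x-\tau)$ for $x>\tau$, and $\delta_0\le\tau\le1-\delta_0$. The jump class $\Theta^J_{\delta_0}$ is given by $|\alpha|\ge\delta_0$, and the kink class $\Theta^K_{\delta_0}$ by $|\alpha|<\delta_0\le|\beta|$.

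**Proposition 1.** *Let $a\ge0$, $c_k<\delta_0<1/2$ and $N\ge n^{2/3}\log n$, and let $c_b$ be large enough. Then the root mean squared error of $\hat\tau=\min\{1,(k+U)/n\}$ is $O(\log n/n)$ uniformly on $\Theta^J_{\delta_0}$, and $O((\log n/n)^{1/3})$ uniformly on $\Theta^K_{\delta_0}$.*

These are the minimax rates found in that paper. Neither $b$ nor $N$ has to be tuned to the size of the change.

### 2.2 Computational complexity

**Theorem 2.** *For every $a\ge0$, there is an algorithm with at most $M(N)^D\log^Cn$ bits that errs with probability at most $\eta$, whatever the means $\mu_1,\dots,\mu_{n-k}$.*

The two exponents have separate origins. The function $G(\cdot,t)$ has smoothness $H$, so its values on a grid of about $M(N)$ points determine it to the accuracy required. If $H<2$, the curvature that future observations can add to it is comparatively small. Only about $M(N)^D$ grid points can then still trigger the alarm.

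The algorithm runs one copy for each *level* $\ell\in\{1,2,4,\dots,N\}$ and each sign $\omega\in\{\pm1\}$. Level $\ell$ uses
$$q=\max\{1,\lfloor\min(d,\ell/8)\rfloor\},\qquad \rho=\eta\sqrt q/\log^2n,$$
and the grid $r\mathbb Z$, where $r$ is the largest power of two not exceeding $\max\{1,(\rho\ell^a/\log^2n)^{1/H}\}$. Let $\tilde G(s,t)$ be $G(s,t)$ with each summand rounded to the nearest multiple of $n^{-c_0-4}$. For a dyadic interval $J=[jy,(j+1)y)$, put
$$t_J=(j+3)y,\qquad K_y=C_*b\,y^{H-2},\qquad F_J(s)=K_y(s-jy)^2-\omega\tilde G(s,t_J),$$
where $C_*$ is a large constant.

> **Algorithm 1** (level $\ell$, sign $\omega$, order $a<3/2$)
>
> **Storage:** a list of pairs $(s,\tilde G(s,t-1))$, initially $(0,0)$. **Input:** $Y_t$.
>
> 1. Stop if some listed $s\in\mathcal S_t$ with $t-s\ge\ell/2$ satisfies
> $$\omega\bigl(\tilde G(s,t-1)+\varphi(t-s)Y_t\bigr)\ge b\,w(t-s)-\tfrac12\rho\,\varphi(t-s).$$
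> 2. Update the listed values to $\tilde G(s,t)$.
> 3. For every dyadic $J$ with $r<|J|\le\ell$ and $t_J=t$, restrict $F_J$ to the listed points of $J$ and keep only its vertices.
> 4. If $t=(j+5)\ell$, delete the points of $[j\ell,(j+1)\ell)$.
> 5. If $r$ divides $t$, add $(t,0)$.

For $a\ge3/2$ there is no pruning. Level $\ell$ stores all grid points $s\ge0$ with $0\le t-s\le4\ell$. It applies the test of step 1 to every $s\in\mathcal S_t$ with $\ell\le t-s\le3\ell$. Off the grid, it replaces $\tilde G(s,t-1)$ by its polynomial interpolant on the $\lfloor H\rfloor+1$ consecutive grid points starting at $r\lfloor s/r\rfloor$.

**Proposition 3.** *For $a=1$ and every data sequence, the GLR rule can be run exactly with $O(t\log n)$ real arithmetic operations up to time $t$.*

## 3 Lower memory bounds

**Theorem 4.** *Let $a>1/2$, let $T\le N/8$ be a multiple of $8$, and let $d\le T/\log^3n$. Consider the change of order $a$ with $\nu=\lfloor n/2\rfloor-k$ and $\gamma=b/w(T)$. Every $B$-bit algorithm that errs with probability at most $\eta$ under this signal satisfies*
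$$B\ge M(T)^D/\log^Cn .$$

The GLR delay for this signal is close to $T$. In the proof we freeze the state after a quarter of this delay and run the algorithm on many independent futures. With positive probability, a future reveals a curve that lies above the past part of $G$ and almost touches it. The touching points are well spread out. It is exponentially unlikely that $G$ almost touches a given curve at many separate places without crossing it, so there must be exponentially many states.

Theorem 2 and Theorem 4 with $T=N/8$ give the main result. For $a\le1/2$ its lower bound is trivial.

**Corollary 5.** *For all $a\ge0$, $1\le d\le N/\log^4n$ and $n^{-c_0}\le\eta\le1/2$,*
$$M(N)^D/\log^Cn\ \le\ B^*\ \le\ M(N)^D\log^Cn .$$

Polynomial memory is therefore not an artefact of asking for exactness. For $a>1/2$ and an unrestricted window, it is needed even to stop within $n^{0.99}$ steps of the GLR alarm half of the time.

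It is also needed on the kink class $\Theta^K_{\delta_0}$. Take $a=1$, $N\asymp n^{2/3}\log n$ and $T\asymp n^{2/3}$. The signal in Theorem 4 has slope change $n\gamma\asymp b$, so it belongs to this class. For fixed $d$ and $\eta$, the memory needed on $\Theta^K_{\delta_0}$ is thus $n^{1/9}$, up to logarithmic factors.

## 4 Proofs

For every real $p$ we have $\varphi_p(j)-\varphi_p(j-1)=\varphi_{p-1}(j)$, and $|\varphi_p(j)|\le C_pj^p$ for $j\ge1$. Hence $\Delta G_p=-G_{p-1}$. The weights $\varphi$ are nondecreasing, $\varphi(1)=1$ and $w(m)\asymp m^H$. The identity
$$w(m+1)-w(m)=\frac{\varphi(m+1)^2}{w(m+1)+w(m)}$$
shows that the first and second differences of $w$ are $O(m^{H-1})$ and $O(m^{H-2})$.

We use two Gaussian inequalities. Let $\lambda\ge1$. If $\zeta$ is standard normal, $z\in\mathbb R$ and $0<\epsilon\le1/\lambda$, then
$$\mathbb P(z-\epsilon\le\zeta\le z,\ \zeta\le\lambda)\le C\epsilon\lambda\,\mathbb P(\zeta>z).\tag{1}$$
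Indeed, only $z\le\lambda+\epsilon$ matters. The density on $[z-\epsilon,z]$ is then at most $e^2$ times its value at $z$, and that value is at most $(1+z_+)\mathbb P(\zeta>z)$.

If $Y\sim\mathcal N(\mu,\mathrm{Id})$ and $\|h\|\le1/\lambda$, then
$$\mathbb P(Y\in A)\le e^{3/2}\,\mathbb P(Y\in A+h)+e^{-\lambda^2/2}.\tag{2}$$
This follows by comparing densities on the set $\{\langle h,Y-\mu\rangle\le1\}$.

Call $Y$ *regular* on an interval if $|\sum_{i\in I}Y_i|\le Cb\sqrt{|I|}$ for every subinterval $I$ of length at most $8N$. Summation by parts then gives
$$\Bigl|\sum_{i\in I}\kappa_iY_i\Bigr|\le Cb\sqrt{|I|}\,\Bigl(\max_I|\kappa|+\operatorname{TV}_I(\kappa)\Bigr)\tag{3}$$
for all weights $\kappa$, where $\operatorname{TV}$ denotes total variation.

**Lemma 6.**

(i) *If $|G(s,u)|\le b\,w(u-s)$ for all $u\le t$ and $s\in\mathcal S_u$, then $Y$ is regular on $[1,t]$.*

*In (ii) and (iii), let $Y$ be regular on $(s,t]$, where $1\le t-s\le8N$.*

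(ii) *Fix $p>-1/2$ and $m\ge1$. Let $\Lambda F=\sum_{j=0}^mc_jF(s_j)$, with $|c_j|\le C$ and $s_j\in[s,s+mr]$, annihilate all polynomials of degree less than $m$. Then*
$$|\Lambda G_p(\cdot,t)|\le Cb\log n\,\max\bigl\{r^{p+1/2},\ r^m(t-s)^{p+1/2-m}\bigr\}.$$

(iii) *If $H<2$ and $s<t'\le t$, then $|\Delta^2G(s,t)-\Delta^2G(s,t')|\le Cb\,(t'-s)^{H-2}$.*

*Proof.* (i) First let $I=(v,v+y]$ with $y\le\min(v,N)$, and put $s=v-y$. The partial sums of $\varphi(i-s)Y_i$ over $I$ have the form $G(s,u)-G(s,v)$, so they are bounded by $2b\,w(2y)$. Summation by parts against the nonincreasing weights $1/\varphi(i-s)$ gives
$$\Bigl|\sum_{i\in I}Y_i\Bigr|\le\frac{2b\,w(2y)}{\varphi(y+1)}\le Cb\sqrt y .$$
Cut a general $I$ at the powers of two and at the multiples of $N$. Each piece is of the above form or equals $\{1\}$, where $|Y_1|\le b$. The square roots of the lengths of the pieces sum to at most $C\sqrt{|I|}$.

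(ii) Consider the observations with $i\le s+4mr$. By (3) on dyadic blocks of $i-s_j$, they contribute at most $Cb\,r^{p+1/2}$ to each $G_p(s_j,t)$.

A later observation has weight $\kappa_i=\Lambda\varphi_p(i-\cdot)$. The discrete Taylor formula gives $|\kappa_i|\le Cr^m(i-s)^{p-m}$ and $|\kappa_i-\kappa_{i-1}|\le Cr^m(i-s)^{p-m-1}$. By (3), the block $y<i-s\le2y$ contributes at most $Cb\,r^my^{p+1/2-m}$. There are $O(\log n)$ such blocks, with $r\le y\le t-s$.

(iii) The difference equals $\sum_{t'<i\le t}\varphi_{a-2}(i-s)Y_i$. The block $y<i-s\le2y$ contributes at most $Cb\,y^{H-2}$, and these bounds decrease geometrically. ∎

**Lemma 7.** *Let $\chi$ be smooth with compact support, and let $y\ge1$. Suppose that a finite sum $F(s)=\sum_{j\in\mathbb Z}x_j\chi((s-s_0)/y-j)$ vanishes for $s\ge t$. Then there is $h\in\mathbb R^t$, depending linearly on $F$, with*
$$\sum_{i=1}^t\varphi(i-s)h_i=F(s)\quad(s\ge0),\qquad \|h\|^2\le C_\chi\,y^{-2H}\sum_jx_j^2 .$$

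*Proof.* Write $(1-z)^{a+1}=\sum_l\pi_lz^l$ and put $h_i=\sum_{l\ge0}\pi_lF(i-1+l)$. Then $h_i=0$ for $i>t$, and multiplying generating functions gives the identity.

Take an integer $m>a+1$ and put $\vartheta=(a+1)/m$. By Parseval's identity and Hölder's inequality,
$$\sum_{i\in\mathbb Z}h_i^2=\frac1{2\pi}\int_{-\pi}^{\pi}|1-e^{\mathrm i\theta}|^{2a+2}|\hat F(\theta)|^2\,d\theta\le\|F\|^{2(1-\vartheta)}\|\Delta^mF\|^{2\vartheta}.$$
The summands of $F$ have bounded overlap. Hence $\|F\|^2\le C_\chi y\sum x_j^2$ and $\|\Delta^mF\|^2\le C_\chi y^{1-2m}\sum x_j^2$. Finally, $1-2m\vartheta=-2H$. ∎

**Lemma 8.** *Let $Y\sim\mathcal N(\mu,\mathrm{Id})$, and let $F$ be a function on at most $n$ integers that depends affinely on $Y$. Let $Q$ be a set of interior points. Suppose that for each $s\in Q$ there is $h_s$ with $\|h_s\|\le1$ such that adding $h_s$ to $Y$ adds $\delta(\cdot-s)_+$ or $\delta(s-\cdot)_+$ to $F$. Let $V$ count the $s\in Q$ at which $F$ has a supporting line from below with slope in $[-R,R]$. Then*
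$$\mathbb P\bigl(V>C(1+R/\delta)\log^2n\bigr)\le n^{-c_0-3}.$$

*Proof.* Put $m=\lceil(c_0+4)\log n\rceil$. Let $A_s$ be the event that $s$ is counted. Let $A'_s$ be the event that the supporting slopes at $s$ contain a subinterval of $[-R-\delta,R+\delta]$ of length $\delta/m^2$. The sets of supporting slopes at different points have disjoint interiors. So at most $V_0=2m^2(1+R/\delta)$ of the events $A'_s$ occur together.

For $s_1,\dots,s_m\in Q$, with repetitions allowed, put $h=m^{-2}\sum_ih_{s_i}$. Then $\|h\|\le1/m$. Adding $h$ to $Y$ adds to $F$ a convex function with slopes in $[-\delta,\delta]$, whose slope increases by at least $\delta/m^2$ at every $s_i$. Therefore
$$\Bigl(\bigcap_iA_{s_i}\Bigr)+h\subseteq\bigcap_iA'_{s_i}.$$
Apply (2) with $\lambda=m$ and sum over all tuples:
$$\mathbb EV^m\le e^{3/2}V_0^m+n^me^{-m^2/2}\le6V_0^m .$$
Markov's inequality gives $\mathbb P(V>eV_0)\le6e^{-m}$. ∎

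### Proof of Proposition 1

The noise in $Y$, including the error of $\hat f_-$, is centred Gaussian. Its covariance has norm at most $C$, since $\operatorname{Var}\hat f_-(x)\le C/n$ on $[0,1]$. For large $c_b$, the following therefore holds with probability at least $1-n^{-3}$: the noise parts of all $G(s,t)/w(t-s)$ and all $|I|^{-1/2}\sum_{i\in I}Y_i$ are smaller than $b$ in modulus.

On this event $U>\nu:=\lfloor n\tau\rfloor-k$. Put $m=\min\{U-1-\nu,\ n-k-\nu,\ N\}$ and suppose $m\ge2$. By Lemma 6(i), the averages of the signal $f-f_-$ over the times $(\nu,\nu+m]$ and $(\nu,\nu+\lfloor m/2\rfloor]$ are $O(b/\sqrt m)$. Comparing them gives $|\beta|m/n\le Cb/\sqrt m$, and then $|\alpha|\le Cb/\sqrt m$.

So $m=O(\log n)$ on $\Theta^J_{\delta_0}$ and $m=O(n^{2/3}\log^{1/3}n)$ on $\Theta^K_{\delta_0}$. In both cases this forces $m=U-1-\nu$. The exceptional event adds at most $n^{-3}$ to the squared risk. ∎

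### Proof of Theorem 2

Since $\ell/q\le16N/d$, the choice of $r$ gives $\ell/r\le L\,M(N)$. It also gives, uniformly over the levels,
$$r=o(\ell)\quad\text{and}\quad b\,r^H\log n=o(\rho\ell^a)\qquad\text{whenever }r>1.\tag{4}$$
Moreover $|\tilde G-G|\le n^{-c_0-3}$, which is negligible compared with $\rho$ and with $b\,y^{H-2}$ for $y\le n$. Before time $U$ the data are regular and $|Y_i|<b$, so a listed pair takes $O(\log n)$ bits.

We verify three properties.

- **(a)** At every time $t\le U$, the value used for a tested point $s$ is within $\rho\varphi(t-s)/4$ of $G(s,t-1)$.
- **(b)** $\hat U\le U$.
- **(c)** With probability at least $1-n^{-c_0-1}$, the lists contain at most $L\,M(N)^D$ pairs at all times before $U$.

For (b), suppose $U=u<\infty$ and define
$$A^\omega=\min_{s\in\mathcal S_u}\frac{b\,w(u-s)-\omega G(s,u-1)}{\varphi(u-s)}.$$
Both $A^{\pm1}$ are positive, and $\omega Y_u\ge A^\omega$ for one sign $\omega$. Let $S$ be a minimizer for this sign, and put
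$$g(s)=b\,w(u-s)-\omega G(s,u-1)-A^\omega\varphi(u-s).$$
Then $g\ge0$ on $\mathcal S_u$ and $g(S)=0$. Also, $g(s)=b\,w(u-s)-\omega G(s,u)$ for the data in which $Y_u$ is replaced by $\omega A^\omega$. These modified data are regular on $[1,u]$ by Lemma 6(i).

Choose a level with $\ell\le u-S\le3\ell$. Given (a), property (b) follows if this level tests a point $s$ with
$$g(s)\le\rho\,\varphi(u-s)/4.\tag{5}$$

**For orders $a\ge3/2$.** The interpolation coefficients are bounded. Lemma 6(ii) with $m=\lfloor H\rfloor+1$ bounds the interpolation error by $Cb\,r^H\log n$, so (a) follows from (4). The point $S$ itself is tested, which gives (5). Property (c) holds because $D=1$.

**For orders $a<3/2$.** Property (a) is immediate.

*The list.* Let $\mathcal V(J)$ be the set of vertices of $F_J$ on the whole of $J\cap r\mathbb Z$. Suppose $|J|=y>r$ and $t_J<U$, and let $J'$ be a half of $J$. By Lemma 6(iii), on $J'$ we have
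$$\Delta^2(F_{J'}-F_J)\ge2K_{y/2}-2K_y-Cb\,y^{H-2}\ge0,$$
because $H<2$ and $C_*$ is large. Hence $\mathcal V(J)\cap J'\subseteq\mathcal V(J')$. By induction, step 3 leaves exactly $\mathcal V(J)$. The list is therefore a union of sets $\mathcal V(J)$ over disjoint dyadic intervals, with $O(1)$ intervals of each length between $r$ and $\ell$.

*Proof of (5).* Let $s'=r\lfloor S/r\rfloor$. Both $s'$ and $2S-s'$ belong to $\mathcal S_u$. If $r=1$, then $g(s')=0$. Otherwise Lemma 6(ii) with $m=2$, the bound on the second differences of $w$, and (4) give
$$g(s')\le g(s')-2g(S)+g(2S-s')\le Cb\,r^H\log n=o(\rho\ell^a).$$
Since $u-s'\le4\ell$, the point $s'$ lies in one of the intervals $J$ that make up the list after time $u-1$. If $|J|=r$, then $s'$ is listed and (5) holds.

Otherwise $J\subseteq\mathcal S_u$, because $|J|$ divides $N$. By Lemma 6(iii), $F_J-g$ is convex on $J$ for large $C_*$. So the minimum of $g$ over $J\cap r\mathbb Z$ is attained at some $s\in\mathcal V(J)$. As $u>t_J$, we have $u-s\ge\frac23(u-s')\ge\ell/2$. This point is tested and satisfies (5).

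*Proof of (c).* Fix $J=[jy,(j+1)y)$ with $y>r$. Every point of $\mathcal V(J)$ is a vertex of
$$F(s)=2K_y(s-jy)^2-\omega G(s,t_J)\qquad\text{on }J\cap r\mathbb Z,$$
since $F-F_J$ is convex. For dyadic $x\in[r,y/2]$, let $Q_x$ consist of the grid points whose distance from the nearer end of $J\cap r\mathbb Z$ lies in $[x,2x)$.

A supporting slope at $s\in Q_x$ lies between the slopes of the chords over $[s-x,s]$ and $[s,s+x]$. If $t_J<U$, Lemma 6(ii) with $m=1$ bounds its modulus by
$$R=Cb\log n\,\max\{x^{H-1},y^{H-1}\}.$$

To construct $h_s$, let $z$ denote the signed distance from $s$, positive towards the nearer end. Take a smooth $\chi$ supported in $[1/2,2]$, with $\chi(z)+\chi(z/2)=1$ on $[1,2]$. The function
$$\sum_{x'\in\{r,2r,4r,\dots,2x\}}z\,\chi(z/x')$$
equals $z_+$ on $J\cap r\mathbb Z$ and vanishes from $t_J$ onwards. By Lemma 7, applied to each term, a shift of $Y$ of norm at most $C\log n\,\max\{r^{1-H},x^{1-H}\}$ adds this function to $F$.

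Thus Lemma 8 applies with
$$R/\delta\le L\max\{x^{H-1},y^{H-1}\}\max\{r^{1-H},x^{1-H}\}=L\,(y/r)^D .$$
A union bound over the at most $n^2$ choices of $(\ell,\omega,J,x)$ proves (c). If the lists outgrow this bound, we stop and count an error.

**Error probability.** By (a) and (b), any other error requires a level, a sign and a pair $(s,u)$ with $s\in\mathcal S_u$ and $u-s\ge\ell/2$, such that
$$\omega G(s,u)\ge b\,w(u-s)-\rho\,\varphi(u-s)\qquad\text{and}\qquad U\ge u+d.\tag{6}$$
Fix the level and the sign, and consider the pairs with $u\in(jq,(j+1)q]$, assuming there are any. Put $v=jq+1-q$ and $\zeta=\omega q^{-1/2}\sum_{v<i\le v+q}Y_i$. Condition on the component of $Y$ orthogonal to $\zeta$. This determines whether $U>v$.

For every pair under consideration, the indices $i$ in $\zeta$ satisfy $(u-s)/2\le i-s\le u-s$. So $\omega G(s,u)$ is an affine function of $\zeta$ with slope at least $c\sqrt q\,\varphi(u-s)$. Let $z$ be the least value of $\zeta$ at which one of these pairs has $\omega G(s,u)\ge b\,w(u-s)$.

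Since $d\ge q$, condition (6) forces $U>v$ and $z-C\rho/\sqrt q\le\zeta<z$. On the other hand, $U>v$ and $\zeta>z$ force $U\le(j+1)q$. Apply (1) to the centred $\zeta$, with $\lambda^2=2(c_0+2)\log n$. The block then contributes at most
$$C\eta\,(\log n)^{-3/2}\,\mathbb P\bigl(v<U\le(j+1)q\bigr)+n^{-c_0-2}.$$
The probabilities on the right sum to at most $2$ over $j$. Summing also over levels and signs gives $o(\eta)$. ∎

### Proof of Proposition 3

Treat each sign and each of the at most three bins of $\mathcal S_t$ separately. We have
$$G(s,t)=I_s+\sum_{i\le t}(i-s)Y_i,\qquad I_s=\sum_{i\le s}(s-i)Y_i .$$
The second term of $G$ is affine in $s$, and both terms are obtained from two running sums. It is therefore enough to test the vertices of $F_t(s)=b\,w(t-s)-\omega I_s$. If they are held in a balanced search tree, convexity allows the minimum of $b\,w(t-s)-\omega G(s,t)$ to be found in $O(\log n)$ operations.

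With $y=m+\frac12$ we have $w(m)^2=(y^3-y/4)/3$. Direct differentiation shows that $w'''(m)$ has the sign of $-64y^6+80y^4+20y^2-1$, which is negative for $m\ge1$. Hence $F_{t+1}-F_t$ is concave on $s<t$. A point that is on or above a chord thus stays so at all later times.

For each interior listed point, find by bisection the first time at which it is on or above the chord of its two neighbours. Keep these times in a priority queue, as in a kinetic data structure (Basch, Guibas and Hershberger, 1999). At time $t$, append $t-1$ and delete expired points until none remains. After each change, recompute the times of the affected neighbours.

No vertex is deleted, and the remaining chain is strictly convex, so it is the set of vertices. Each point is inserted once and deleted at most once, at a cost of $O(\log n)$ operations. ∎

### Proof of Theorem 4

Here $H>1$. Put
$$r=\bigl\lceil(\eta\sqrt d\,T^a\log^2n)^{1/H}\bigr\rceil,\qquad \sigma=\max\{r^{H-1},rT^{H-2}\}=T^{H-1}(r/T)^D .$$
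Since $T/r\ge M(T)/L$, it suffices to prove $B\ge(T/r)^D/L$. As $B\ge1$, we may assume that $T/r$ exceeds any fixed power of $\log n$.

With probability $1-o(1)$, $\sup_{[0,1]}|\hat f_--f_-|\le n^{-1/2}\log^{1/4}n$. Fix historical data with this property, and a seed, such that the conditional error probability is at most $1.1\eta$. The algorithm is now deterministic, and $|\mu_i|\le Cb/\sqrt T$ for $i\le\nu+3T$.

Put
$$t_0=\nu+T/4,\qquad t_1=\nu+T/2,\qquad I=[\nu-T/8,\nu+T/8].$$
We call $(Y_i)_{i\le t_0}$ the *past* and $(Y_i)_{i>t_0}$ the *future*. Let $e$ be the unit vector with equal positive entries on $(t_0,t_1]$ and zeros elsewhere. Write $U^x$ and $\hat U^x$ for the two stopping times on the data $Y-xe$.

On $I$, the function $E(s)=\sum_i\varphi(i-s)e_i$ satisfies $E\asymp T^H$ and $|\Delta E|\le CT^{H-1}$. For $s\in I$ and $u\ge t_1$, define
$$R(s,u)=\frac{G(s,u)-b\,w(u-s)}{E(s)},\qquad R_u=\max_{s\in I}R(s,u).$$
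On the data $Y-xe$, the pair $(s,u)$ reaches the upper threshold exactly when $R(s,u)\ge x$.

**Step 1: localization.** Let $\mathcal E$ be the event that both of the following hold.

- $Y$ is regular on $[\nu-T/4,\nu+3T]$.
- For every $x\in[0,1]$ we have $t_1<U^x\le\nu+3T/2$, and every $s$ that triggers this alarm does so with positive sign and is interior to $I$.

We show that $\mathbb P(\mathcal E)\to1$. Regularity follows from a union bound.

The error of $\hat f_-$ and the shift $xe$ change each standardized statistic $G(s,u)/w(u-s)$ by $o(b)$. With probability $1-o(1)$, all noise parts are at most $0.7b$ in modulus, because $c_b\ge3$. The signal part vanishes for $u\le\nu$. For $u=\nu+\theta T$ with $0<\theta\le2$, it is $b(\theta^H+o(1))$ times the cosine between $\varphi(\cdot-s)$ and $\varphi(\cdot-\nu)$ on $[1,u]$.

Let $z\in(0,1]$ be the ratio of the smaller to the larger of $u-s$ and $u-\nu$. By the Cauchy–Schwarz inequality, the cosine is at most $C\sqrt z$. So no pair with $\theta\le0.2$ or $z\le z_0$ triggers an alarm, where $z_0$ is a small constant.

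The remaining pairs have $u-s\asymp T$. Their noise parts are uniformly $O_{\mathbb P}(1)$, by summation by parts and Kolmogorov's inequality. Their standardized statistics therefore equal $b(\theta^H\varrho(z)+o_{\mathbb P}(1))$, uniformly, where $\varrho(z)$ is the cosine between $(z-\cdot)_+^a$ and $(1-\cdot)^a$ in $L^2[0,1]$. The function $\varrho$ is continuous and positive, and equals $1$ only at $z=1$. Hence the first alarm has positive sign, with $\theta=1+o_{\mathbb P}(1)$ and $z=1-o_{\mathbb P}(1)$. This proves the claim.

On $\mathcal E$ we have $U^x=\min\{u>t_1:R_u\ge x\}$ for $x\in[0,1]$. Since $R_{U-1}<0$ and $w$ is increasing, (3) also gives
$$0\le\max_{t_1<u\le U+5d}R_u\le\bar x:=Cb\sqrt{d/T}=O(1/\log n).\tag{7}$$

**Step 2: decoding one future.** On $\mathcal E$, put $x^*=\max_{U\le u<U+d}R_u$. Let $u^*$ be the first time at which this maximum is attained, and let $S$ be the smallest maximizer of $R(\cdot,u^*)$. Then $u^*=U^{x^*}$, so $S$ is interior to $I$. Define
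$$\hat t=\hat U+3d,\qquad \hat x=\operatorname{Leb}\{x\in[0,\bar x]:\hat U^x\le\hat t\,\}.$$
Both are functions of the future and of the state at time $t_0$.

Call the outcome *good* if $\mathcal E$ holds, the algorithm does not err on $Y$, and
$$\max_{t_1<u\le U+5d}R_u\le x^*+C\eta\bar x,\qquad|\hat x-x^*|\le C\eta\bar x.\tag{8}$$
We claim that $\mathbb P(\text{good})\ge c_1$ for a constant $c_1>0$.

Let $P_j=Y_{U+1}+\dots+Y_{U+j}$. Let $\mathcal P$ be the event that $|P_j|\le3\sqrt d$ for $j\le5d$, and $P_j\le-\sqrt d$ for $d\le j\le5d$. On $\{U\le\nu+3T/2\}$, the conditional means of these sums are $o(\sqrt d)$. The strong Markov property and Brownian scaling therefore give $\mathbb P(\mathcal E\cap\mathcal P)\ge c_2$ for an absolute constant $c_2>0$.

If $\eta>c_2/4$, then (8) follows from (7), and the outcome is good with probability at least $0.45-o(1)$.

Now let $\eta\le c_2/4$. On $\mathcal E\cap\mathcal P$, summation by parts gives
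$$G(s,U+j)-G(s,U)=\varphi(U-s)\bigl(P_j+o(\sqrt d)\bigr)\qquad(s\in I,\ j\le5d).$$
Hence $R_{U+j}<R_U$ for $d\le j\le5d$, and the maximum in (8) equals $x^*$. For $x\in[0,\bar x]$ it follows that $U^x<U+d$ if $x\le x^*$, while $U^x>U+5d$ if $x>x^*$.

If the algorithm does not err on $Y$, then $U+2d<\hat t<U+4d$. If it does not err on $Y-xe$ either, then $\hat U^x\le\hat t$ exactly when $x\le x^*$. So $|\hat x-x^*|$ is at most the measure of the set of $x\in[0,\bar x]$ for which the algorithm errs on $Y-xe$.

By (2) with $\lambda=1/\bar x$, each such error has probability at most $C\eta$. By Markov's inequality, the measure exceeds $C\eta\bar x$ with probability at most $c_2/4$, for large $C$. The outcome is thus good with probability at least $c_2-1.1c_2/4-c_2/4$. This proves the claim.

**Step 3: the touching point is spread out.** We show that, for every past and every $s_0\in I$,
$$\mathbb P\bigl(\text{good},\ |S-s_0|\le r\ \big|\ \text{past}\bigr)\le L\,(r/T)^D.\tag{9}$$

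*Consequences of the event in (9).* The function $g(s)=b\,w(u^*-s)-G(s,u^*)+x^*E(s)$ is nonnegative on $I$ and vanishes at $S$. So $\Delta g(S-1)\le0\le\Delta g(S)$. Apply Lemma 6(ii) to $Y-x^*e$ with $p=a-1$ and $m=1$. Together with the bound on the second differences of $w$, it shows that $\Delta g$ varies by at most $L\sigma$ within distance $r$ of $S$. Hence
$$|\Delta g(s_0)|\le L\sigma,\qquad0\le g(s_0)\le L\sigma r .$$

For $t_1<u\le\nu+3T$, define
$$W_u=\frac{G(s_0,u)-b\,w(u-s_0)}{T^a},\qquad \Gamma_u=\Delta\Bigl[b\,w(u-\cdot)-G(\cdot,u)+\frac{T^aW_u}{E(s_0)}E\Bigr](s_0).$$
At $u=u^*$, the function in brackets equals $g-g(s_0)E/E(s_0)$. Therefore $|\Gamma_{u^*}|\le L\sigma$.

Put $v=\sigma r/T^a=\sqrt T\,(r/T)^{1+D}$. We have $T^aW_{u^*}=x^*E(s_0)-g(s_0)$ and $\eta\bar xT^H\le r^H\le\sigma r$. So (7) and (8) give, with a deterministic $\kappa=L(1+v)$,
$$-\kappa\le W_{u^*}\le L\sqrt d,\qquad W_u\le W_{u^*}+\kappa\quad\text{for }t_1<u\le u^*+d.\tag{10}$$
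Finally, (3) and the bounds on $w$ give
$$|W_{u'}-W_u|\le Cb\sqrt{|u'-u|},\qquad|\Gamma_{u'}-\Gamma_u|\le Cb\,T^{a-1}\sqrt{|u'-u|}.\tag{11}$$

*A short list of possible times.* Given only the past, $W$ has independent Gaussian increments, with variances of order $1$ and means $O(b/\sqrt T)$. Put $q=\lceil\kappa^2\rceil$. Our assumption on $T/r$ gives $b^2q\le T$.

Let $u_1<u_2<\dots$ be the successive times in $(t_1,\nu+2T]$, each at least $q$ after the previous one, at which
$$-\kappa\le W_u\le L\sqrt d\qquad\text{and}\qquad W_u\ge\max_{t_1<i\le u}W_i-\kappa,$$
with $L$ as in (10). These are stopping times. Given the data up to $u_i$, the event $W_{u_i+q}\ge W_{u_i}+2\kappa$ has probability at least $c$. Each such success raises the running maximum by at least $\kappa$, so there are at most $3+L\sqrt d/\kappa$ successes. The expected number of times $u_i$ is therefore at most $L(1+\sqrt d/\kappa)$.

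Call $u_i$ *lasting* if $W_u\le W_{u_i}+\kappa+Cb\sqrt q$ for $u_i<u\le u_i+d$, with $C$ as in (11). A centred Gaussian walk with step variances of order $1$ stays below $y>0$ for $d$ steps with probability at most $C(y+b)/\sqrt d$. To see this, embed it in a Brownian motion. Outside an event of probability $1/n$, the Brownian motion then stays below $y+Cb$, and the reflection principle applies.

Removing the drift of $W$ over $d$ steps is a shift of norm $O(\bar x)$. By (2), the conditional probability that $u_i$ is lasting is thus at most $L\min\{1,\kappa/\sqrt d\}$. So the expected number of lasting times is at most $L$.

Let $\mathcal T$ consist of the times $u_i+j\lceil v^2\rceil\in[u_i,u_i+q)$ with $j\ge0$ and $u_i$ lasting. This set is a function of $W$, and $\mathbb E[|\mathcal T|\mid\text{past}]\le L$.

On the event in (9), inequalities (10) and (11) show that $u^*\in[u_i,u_i+q)$ for a lasting $u_i$. Hence some $u\in\mathcal T$ has $0\le u^*-u<v^2$. Since $T^{a-1}v\le\sigma$, inequality (11) gives $|\Gamma_u|\le L\sigma$ for this $u$.

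*An independent tilt.* Condition on all $Y_i$ with $i\notin(t_0,t_1]$, and on $\sum_{t_0<i\le t_1}\varphi_a(i-s_0)Y_i$. This fixes $W$ and $\mathcal T$. Each $\Gamma_u$ is then a constant plus
$$\xi=\sum_{t_0<i\le t_1}\varphi_{a-1}(i-s_0)Y_i .$$
Since $\varphi_a(j)/\varphi_{a-1}(j)=(j+a-1)/a$, the conditional law of $\xi$ is Gaussian with variance
$$\min_{y\in\mathbb R}\sum_j\varphi_{a-1}(j)^2\bigl(1-y(j+a-1)\bigr)^2\ge c\,T^{2a-1}=c\,T^{2H-2}.$$
Here $j$ runs through $T/4$ consecutive integers in $[T/8,T]$. So each $u\in\mathcal T$ satisfies $|\Gamma_u|\le L\sigma$ with conditional probability at most $L\sigma/T^{H-1}=L(r/T)^D$. A union bound over $\mathcal T$ proves (9).

**Step 4: counting states.** Attach $K=\lfloor(T/r)^D/L\rfloor\ge1$ independent futures to the same past. Choose $L$ so large that $K$ times the bound in (9) is at most $c_1/2$.

Call a future *useful* if it is good and its point $S$ is more than $r$ away from that of every other good future. By Steps 2 and 3, each future is useful with probability at least $c_1/2$. So with probability at least $c_1/4$, at least $c_1K/4$ futures are useful.

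For each future define, on $I$,
$$\psi(s)=\hat xE(s)+\min_{t_1<u\le\hat t}\Bigl(b\,w(u-s)-\sum_{t_0<i\le u}\varphi(i-s)Y_i\Bigr),$$
with $\psi=0$ if $\hat t\notin(t_1,n-k]$. For a good future we have $u^*\le\hat t\le U+5d$ and
$$G(s,t_0)-\psi(s)=E(s)\Bigl(\max_{t_1<u\le\hat t}R(s,u)-\hat x\Bigr).$$
By (8), this is at most $\epsilon:=Cb\,\eta\sqrt d\,T^a$ on $I$, and at least $-\epsilon$ at $S$.

Let $\Psi$ be the minimum of $\psi$ over the useful futures, and cut $I$ into the nonempty cells $I_j=I\cap[jr,(j+1)r)$. With probability at least $c_1/4$,
$$\max_{s\in I_j}\bigl(G(s,t_0)-\Psi(s)\bigr)\ \begin{cases}\le\epsilon&\text{for every cell},\\ \ge-\epsilon&\text{for at least }c_1K/8\text{ cells of one parity}.\end{cases}\tag{12}$$
Now condition on the futures, which are independent of the past. The function $\Psi$ is determined by the state at $t_0$ and by the set of useful futures. It is therefore one of at most $2^{B+K}$ fixed functions.

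Fix a parity. Take a smooth $\chi$ that equals $1$ on $[0,1]$ and is supported in $(-1,2)$. By Lemma 7, there are $\varsigma=cr^H$ and vectors $h_j\in\mathbb R^{t_0}$, indexed by the cells of this parity, with
$$\sum_i\varphi(i-s)(h_j)_i=\varsigma\,\chi(s/r-j),\qquad\sum_jh_jh_j^\top\preceq\mathrm{Id}.$$
On an extended probability space, the past can thus be written as $Y'+\sum_j\zeta_jh_j$, where the $\zeta_j$ are independent standard normal variables, independent of $Y'$. With probability $1-o(1)$, all $\zeta_j$ of both parities are at most $b$. We intersect (12) with this event.

Fix one of the possible functions $\Psi$ and condition on $Y'$. On $I_j$, the function $G(\cdot,t_0)$ is a fixed function plus $\varsigma\zeta_j$. So there are numbers $z_j$ such that (12) requires $\zeta_j\le z_j$ for all $j$, and $\zeta_j\ge z_j-2\epsilon/\varsigma$ for at least $c_1K/8$ indices.

The choice of $r$ gives $b\epsilon/\varsigma\le C/\log n$. Sum over the set $A$ of these indices and apply (1) with $\lambda=b$. The probability is at most
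$$\Bigl(\frac C{\log n}\Bigr)^{c_1K/8}\sum_A\ \prod_{j\in A}\mathbb P(\zeta_j>z_j)\prod_{j\notin A}\mathbb P(\zeta_j\le z_j)\le\Bigl(\frac C{\log n}\Bigr)^{c_1K/8},$$
because the sum over all sets $A$ equals $1$.

A union bound over $\Psi$ and the parity now gives
$$\frac{c_1}4-o(1)\le2^{B+K+1}\Bigl(\frac C{\log n}\Bigr)^{c_1K/8}.$$
Hence $B\ge K$ for large $n$. ∎

## 5 Discussion

Corollary 5 locates the boundary of methods such as FOCuS. Polylogarithmic memory extends from jumps to all changes of order at most $1/2$. Beyond that order it is impossible for any algorithm, even if an error probability of $1/2$ is allowed. The cost is not monotone in the order. Up to $a=3/2$, added smoothness weakens pruning by more than it helps interpolation. After that point pruning gains nothing, and interpolation keeps improving.

The lower bound concerns following the GLR alarm on the same data. It does not say that a small expected delay needs polynomial memory, and FLOC shows that the minimax rates do not. It does say that for $a>1/2$, a detector with polylogarithmic memory cannot track the GLR alarm to better than polylogarithmic relative precision.

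The powers of $\log n$ have not been optimized, and the algorithms have not been tested numerically. The baseline is estimated once from historical data, and the noise is independent and Gaussian. Whether the same law holds with a continually refitted baseline, or with dependent noise, remains open.
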